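# Testing Any Ranking Property at a log log n Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of general ranking properties in the Bradley–Terry–Luce (BTL) model with $n$ items, sampling probability $p$, and $L$ comparisons per sampled pair. Known guarantees require signal strength of order $\sqrt{\log n/(npL)}$, which is minimax optimal over parameter spaces closed under swapping scores. We ask what a typical member of such a space requires. For every set of rankings, we construct a test that controls the Type I error at all bounded score vectors. When evenly spread scores are assigned to the items in random order, it detects signal strength of order $\sqrt{\log\log n/(npL)}$. For $L=1$ it needs only $np\gtrsim\log\log n$, far below the connectivity threshold. The proof rests on the Park–Pham theorem on expectation thresholds. The rate is optimal if scores may fluctuate between rounds of play by the order of the sampling error. In the exact BTL model it is optimal up to a factor of at most $\sqrt{\log\log n}$.

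## 1. Introduction

Leaderboards for players, products and language models are often built from noisy pairwise comparisons. The BTL model explains such data by one latent score per item. On an Erdős–Rényi comparison graph, a single score can be estimated with error of order
$$\sigma=(npL)^{-1/2},$$
and all scores at once with error of order $\sigma\sqrt{\log n}$ (Chen et al. 2019).

Liu, Fang and Lu (2021) moved from estimating scores to testing properties of the ranking. They measure signal strength by the smallest score gap across which a swap destroys the property, and their test is powerful above $C\sigma\sqrt{\log n}$. For multiple testing they prove a matching lower bound over parameter spaces closed under swaps. Its hard instances have all scores tied at two values.

We ask whether the factor $\sqrt{\log n}$ is needed for *most* members of a swap-closed space. Fix evenly spread scores, and assign them to the items by a uniformly random permutation. We average the power over this assignment, but still require validity at every null score vector, tied or not.

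Spreading out the scores does not reduce the largest estimation error, and a general property may hinge on precisely the items that are misestimated. Nevertheless, we show that every property has a valid test with
$$\mathbb P(\text{accept},\ \Delta>\delta)\le\frac{\mathbb P(0<\Delta\le\delta)}{\log n}+n^{-4},\qquad \delta=C\sqrt{\frac{\log\log n}{npL}},\tag{1.1}$$
where $\Delta$ is the signal strength. So, up to $n^{-4}$, the alternatives missed beyond $\delta$ are a vanishing fraction of the alternatives within $\delta$ of the null.

### 1.1. Motivating Applications

**Example 1.1 (Monotone claims about one item).** Item $i$ is among the top $K$, or it beats a majority of the rivals in a majority of divisions. Any claim that depends only on the set of items above $i$, and survives when that set shrinks, is of this kind.

**Example 1.2 (Representation).** The items form groups, such as the teams of different countries. The claim is that some group has no member in the top $K$.

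**Example 1.3 (Auditing a list).** The claim is that a published list orders more than a given number of pairs incorrectly.

The last two claims concern the whole ranking and lie outside the single-item class of Liu et al. (2021).

### 1.2. Major Contributions

- We prove (1.1) for every set of rankings, with constants that do not depend on the set (Theorem 3.3).
- For $L\le\log n$, we also replace the usual sampling condition $np\gtrsim\log n$ by $np\gtrsim\log\log n$. At this density, $n^{1-o(1)}$ items are never compared.
- The test tolerates score fluctuations of order $\sigma$ between rounds, and among such tests the rate is optimal (Theorem 4.1). In the exact BTL model we prove a lower bound of order $\sigma$, and show that averaging over assignments is necessary (Proposition 4.2).

The results are information-theoretic. The test involves an exhaustive search, and the constants are large. We do not determine whether $\sqrt{\log\log n}$ can be removed in the exact model.

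### 1.3. Literature Review

**Ranking Inference.** After Liu et al. (2021), Gao et al. (2023) obtained rank confidence intervals for $L=1$ and $np\gg\log^{3/2}n$. Fan et al. (2022, 2023) sharpened such intervals and treated multiway comparisons. Later work covers contextual scores (Wang et al. 2024), many tasks (Li et al. 2026) and privacy (Xia and Gu 2026). The rank inferences in these papers rest on simultaneous bounds for score differences, whose width carries the factor $\sqrt{\log n}$. Chen et al. (2022) estimate a full ranking with evenly spread scores without that factor, but under an average loss and without a Type I error constraint. We know of no earlier guarantee below $\sigma\sqrt{\log n}$ for general properties.

**Expectation Thresholds.** Our main external tool is the theorem of Park and Pham (2024), conjectured by Kahn and Kalai (2007). Mossel et al. (2023) relate expectation thresholds to the recovery of planted subgraphs. Here the cover supplied by the theorem becomes part of a test.

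**Other Ingredients.** Sample splitting, intersection–union testing, and maximizing average power subject to a size constraint are classical. Our estimating equation is truncated in the manner of Catoni (2012). The lower bound combines moment matching (see Cai and Low 2011) with the tribes function of Ben-Or and Linial (1985).

**Paper Organization.** Section 2 sets up the problem, Section 3 constructs the test, and Section 4 proves the lower bounds. The appendices prove the results of Section 3.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\psi(x)=1/(1+e^{-x})$. Constants $c,C>0$ may change between lines and depend only on the parameters $\kappa,\Lambda$ fixed below. Throughout, $n$ is sufficiently large in terms of $\kappa,\Lambda$.

## 2. Preliminaries and Problem Setup

### 2.1. Bradley–Terry–Luce Model

Fix $\kappa\ge e$. True score vectors always satisfy $\max_j\theta_j-\min_j\theta_j\le\log\kappa$. Each pair of items is an edge independently with probability $p$. Each edge carries $L$ independent comparisons, in which $j$ beats $l$ with probability $\psi(\theta_j-\theta_l)$. Let $\bar y_{jl}$ be the fraction won by $j$.

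We prove the upper bound in a slightly larger model.

**Definition 2.1 (Fluctuating model).** Each edge belongs to an observed round $f\in\{0,1,2\}$, chosen independently and uniformly. In round $f$, item $j$ plays with score $\theta_j^f=\theta_j+u_{jf}$. The unobserved $u_{jf}$ are independent of each other, the graph and the rounds. Their laws are unknown and satisfy
$$|u_{jf}|\le1,\qquad \mathbb P(|u_{jf}|>x\sigma)\le e^{-x^2}\quad(x>0).$$

The exact BTL model is the case $u=0$, with rounds drawn by the analyst.

### 2.2. Ranking Property and Signal Strength

A ranking is a permutation $\gamma$ of $[n]$, where $\gamma_a<\gamma_b$ means that $a$ is above $b$. A *ranking property* is any proper subset $\mathcal P$ of the rankings.

**Definition 2.2 (Signal strength).** For $\theta\in\mathbb R^n$, let
$$\Delta(\theta)=\min_{\gamma\notin\mathcal P}\ \max_{a,b:\,\gamma_a\le\gamma_b}(\theta_b-\theta_a),\qquad \mathcal N=\{\theta:\Delta(\theta)=0\}.$$

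We test $H_0:\theta\in\mathcal N$. This says that some way of breaking the ties of $\theta$ gives a ranking outside $\mathcal P$. The set $\mathcal N$ is closed, and it is preserved by applying one nondecreasing function to all coordinates. Moreover,
$$\Delta(\theta)=2\min_{y\in\mathcal N}\|y-\theta\|_\infty .\tag{2.1}$$
The inequality $\le$ follows from the triangle inequality. For the reverse, take an optimal $\gamma$ and set $y_a=\max\{\theta_b:\gamma_b\ge\gamma_a\}-\Delta(\theta)/2$.

**Remark 2.3.** In Example 1.1, suppose the scores are distinct and the property holds. Let $i'$ be the highest rival such that moving $i$ just below $i'$ destroys the property. By monotonicity, every violating ranking puts above $i$ some rival with score at most $\theta_{i'}$. Hence $\Delta(\theta)=\theta_i-\theta_{i'}$, which is the legal-pair distance of Liu et al. (2021).

### 2.3. Regular Profiles

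Fix $\Lambda\ge e^9$.

**Definition 2.4 (Regular profile).** A vector $v_1<\dots<v_n$ is *regular* if
$$\frac{b-a}{\Lambda n}\le v_b-v_a\le\frac{\Lambda(b-a)}n\qquad\text{whenever } b-a\ge\log n .$$
A *random assignment* of a profile $\vartheta$ is $\theta_j=\vartheta_{\pi(j)}$, with $\pi$ a uniform permutation. In the fluctuating model, the laws of the fluctuations are part of the profile and are permuted with the scores.

The order statistics $V_1<\dots<V_n$ of a uniform sample on $[0,1]$ are regular with probability at least $1-n^{-5}$. Indeed, $V_b-V_a$ has the law of $V_g$ with $g=b-a$. Binomial tail bounds show that the two inequalities fail with probabilities at most $(e/\Lambda)^g$ and $e^{-\Lambda g/8}$, and a union bound finishes the argument. With a larger $\Lambda$, the same holds for any density bounded above and below on an interval.

## 3. Inference

We estimate the scores twice. The first estimate yields a list of sets of items, one of which must be entirely misestimated if the null holds. The second estimate checks each set on the list.

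Assume
$$pL\le \frac n{\log^2n},\qquad np\ge C_0\log\log n,\qquad\text{and either } L\le\log n\text{ or } np\ge C_0\log n.\tag{3.1}$$
The first condition says that $\sigma$ spans at least about $\log n$ spacings of a regular profile. Set
$$k=\lceil C_1n\sigma\sqrt{\log\log n}\,\rceil,\quad h=k/n,\quad R=\lceil\log^2n\rceil,\quad z=(\log n)^{-5},\quad\epsilon=(\log n)^{-13}.$$
The constants $C_1\ge1$ and $C_0\ge16C_1^2$ are chosen in Appendix C. Then $\log n\le k\le n/2$ and $Lh^2\le1/4$. Every regular $v$ satisfies, for all $a,b$,
$$|v_b-v_a|\le\Lambda(|b-a|+k)/n,\qquad |b-a|\le\Lambda n|v_b-v_a|+k.\tag{3.2}$$
In particular, a closed interval of length $xh$ contains at most $(\Lambda x+2)k$ entries of $v$.

### 3.1. Two Estimates of the Scores

Let $B=2+\log\kappa$. After a common shift, all true and playing scores lie in $[0,B]$. Let $\tilde\theta$ be the minimum-norm maximizer over $[0,B]^n$ of the BTL likelihood of round 0.

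Put $c_0=\psi'(B+1)$, $\lambda=c_0Lh$ and $\chi(x)=\max(-1,\min(1,x))$. For $f=1,2$, define the nonincreasing function
$$g_{jf}(x)=\sum_{l:\ \{j,l\}\text{ in round }f}\chi\big(\lambda[\bar y_{jl}-\psi(x-\tilde\theta_l)]\big).$$
Let $Y_j^f=\sup\{x\in[-B,2B]:g_{jf}(x)>0\}$, with $\sup\emptyset=-B$. Write $Y=Y^1$ and $Y'=Y^2$.

**Lemma 3.1.** *Assume (3.1), and fix any scores and fluctuation laws. There are a random shift $\mu$ and an event $\mathcal A$, with $\mathbb P(\mathcal A)\ge1-n^{-5}$, such that the following hold. Here*
$$M=\{j:\max(|Y_j-\theta_j-\mu|,\ |Y'_j-\theta_j-\mu|)>h\}$$
*is the set of misestimated items.*

*(a) On $\mathcal A$, we have $|Y_j-\theta_j-\mu|\le Rh$ for all $j$.*

*(b) $\mathbb P(\mathcal A,\ S\subseteq M)\le\epsilon^{|S|}$ for all $S\subseteq[n]$.*

*(c) $\mathbb P(\mathcal A,\ |Y'_j-\theta_j-\mu|>h\mid Y,\mu)\le\epsilon$ for all $j$.*

*Proof.* See Appendix C. ∎

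### 3.2. Covering the Explanations of the Null

For $x\in[0,1]^n$ and $r>0$, let $\mathcal S_r(x)$ be the family of sets $S\subseteq[n]$ for which some $y\in\mathcal N$ satisfies
$$|y_j-x_j|\le r\quad(j\notin S),\qquad |y_j-x_j|\le Rr\quad(j\in S).$$
These are the sets whose misestimation could reconcile $x$ with the null. The family is closed under taking supersets.

A family $\mathcal C$ *covers* $\mathcal S$ if every member of $\mathcal S$ contains a member of $\mathcal C$. Its *cost* is $\sum_{G\in\mathcal C}z^{|G|}$. Let $\mathcal C_r(x)$ be a cheapest cover of $\mathcal S_r(x)$, chosen by a fixed rule, and let $w_r(x)$ be its cost.

The next lemma shows that, away from the null, this cost is small on average for every property.

**Lemma 3.2.** *If $X$ is uniform on $[0,1]^n$, then for every $\mathcal P$ and $r>0$,*
$$\mathbb E\big[w_r(X)\mathbf 1\{\Delta(X)>4r\}\big]\le\frac{\mathbb P(2r<\Delta(X)\le4r)}{\log n}.$$

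*Proof.* See Appendix B. ∎

### 3.3. Hypothesis Testing

**General testing procedure.** Let $r=15\Lambda^2h$, and fix a partition of $[n]$ into consecutive blocks of sizes between $k$ and $2k$.

1. Sort the items by increasing $Y_j$, breaking ties at random. Shuffle them uniformly within each block of positions. Let $\hat\pi(j)$ be the final position of $j$.
2. Independently draw uniform order statistics $V_1<\dots<V_n$, and set $U_j=V_{\hat\pi(j)}$.
3. Accept $H_0$ if $V$ is not regular, or if some closed interval of length $h$ contains more than $4\Lambda k$ of the $Y_j$.
4. Otherwise let $D=\{j:|Y_j-Y_j'|>2h\}$. Reject $H_0$ if and only if $|G\cap D|<|G|/2$ for every $G\in\mathcal C_r(U)$.

In particular, we accept whenever the cover contains the empty set.

**Theorem 3.3.** *Assume (3.1). For every ranking property, the procedure has the following guarantees in the fluctuating model, and hence in the exact BTL model.*

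*(i) For every null score vector, regular or not, $\mathbb P_\theta(\text{reject})\le1/\log n$.*

*(ii) Under a random assignment of any regular profile, (1.1) holds.*

*Proof.* See Appendix A. ∎

**Corollary 3.4.** *For every property in Example 1.1 and every regular profile, the probability under random assignment that the property holds and the test accepts is at most $C\sqrt{\log\log n/(npL)}$.*

*Proof.* Condition on the relative order of the rivals of $i$. This determines the rival $i'$ of Remark 2.3, say the $a$-th lowest, and leaves $\pi(i)$ uniform on $[n]$. The property holds exactly when $\pi(i)>a$, and then $\Delta=\vartheta_{\pi(i)}-\vartheta_a$. By (3.2), $\mathbb P(0<\Delta\le\delta)\le\Lambda\delta+h$. Now apply (1.1). ∎

## 4. Lower Bound Theory

### 4.1. Lower Bound Theorem

The rate in Theorem 3.3 cannot be improved in the fluctuating model.

**Theorem 4.1.** *Suppose $pL\le\sqrt n$ and $npL/\log\log n\to\infty$. There is a property of the form in Example 1.2 such that, for every test of level $\alpha$ in the fluctuating model, a random assignment of some regular profile gives*
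$$\mathbb P\Big(\text{accept},\ \Delta>\tfrac1{60}\sqrt{\tfrac{\log\log n}{npL}}\Big)\ge1-\alpha-o(1).$$

*Proof.* We construct a prior on alternatives, then a prior on nulls, and show that they generate the same data. Set
$$s=\tfrac13\sigma\sqrt{\log\log n},\quad\eta=(\log n)^{-1/4},\quad g=\Big\lceil\frac{\log n}{10s}\Big\rceil,\quad m=\lceil n^{0.12}\rceil,\quad K=\lceil1.02ns\rceil .$$
Then $s\to0$, $mg\le n$ and $m=o(ns)$. Fix $m$ disjoint groups of $g$ items. Let $\mathcal P$ say that some group has no member in the top $K$.

An item of *type* $a\in\{0,1,2,3\}$ has $u_{jf}=-s$ with probability $a\eta$ in each round, and $u_{jf}=0$ otherwise. These laws are allowed, because $3\eta\le(\log n)^{-1/9}=e^{-s^2/\sigma^2}$.

**Step 1.** Under the first prior, all scores and types are independent and uniform, with scores in $[0,1]$. A given group lies entirely below $1-1.1s$ with probability $n^{-0.11+o(1)}$. Hence, with probability $1-o(1)$, some group does so and at least $K$ scores exceed $1-1.05s$. On this event $\Delta>s/20$.

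Conditionally on the sorted list of scores and types, this prior is a random assignment. The list is regular with probability $1-o(1)$.

**Step 2.** Consider an item with score $x+s$ that drops by $s$ with probability $t$ in each round. The law of its three playing scores is a cubic polynomial in $t$. At $t=1$, it equals the law for a type-0 item with score $x$. By Lagrange interpolation, this last law is a signed combination of the laws of the four types at score $x+s$, with coefficients
$$b_a=\prod_{a'\ne a}\frac{1-a'\eta}{(a-a')\eta},\qquad \sum_ab_a=1,\qquad|b_a|\le\eta^{-3}.\tag{4.1}$$

Let $\nu_1$ be the law of the configuration $\omega$ of scores and types in one group. Let $I(\omega)$ be the set of type-0 members with scores in $[1-2s,1-s)$. Call $\omega$ *movable* if all its scores are below $1-s$ and $|I(\omega)|\ge\eta^{-3}$.

For movable $\omega$ and $j\in I(\omega)$, obtain $\omega^{j,a}$ by raising the score of $j$ by $s$ and giving it type $a$. Exactly one score of $\omega^{j,a}$ is at least $1-s$, so $\omega^{j,a}$ determines $(\omega,j,a)$. Define $\nu_0$ by the following density with respect to $\nu_1$:
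$$0\ \text{ at movable }\omega,\qquad 1+\frac{b_a}{|I(\omega)|}\ \text{ at }\omega^{j,a},\qquad1\ \text{ elsewhere}.$$
Each map $\omega\mapsto\omega^{j,a}$ preserves measure. By (4.1), $\nu_0$ is therefore a probability measure that gives the playing scores the same joint law as $\nu_1$.

The second prior uses $\nu_0$ independently in each group and leaves the other items unchanged. The two priors give the data the same law.

**Step 3.** Under $\nu_0$, a group lies entirely below $1-s$ with probability
$$\sum_{i<\eta^{-3}}\binom gi(s/4)^i(1-5s/4)^{g-i}\le(1-5s/4)^g\sum_{i<\eta^{-3}}(sg)^i=n^{-0.125+o(1)}.$$
So, with probability $1-o(1)$, every group has a score of at least $1-s$.

Configurations with two or more such scores have unchanged mass. The total number of such scores is therefore stochastically at most $\mathrm{Bin}(n,s)+m$, which is at most $K$ with probability $1-o(1)$. Thus $H_0$ holds with probability $1-o(1)$ under the second prior.

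The test consequently rejects with probability at most $\alpha+o(1)$ under both priors. Averaging over the sorted list in Step 1 gives the required profile. ∎

### 4.2. The Exact Model

**Proposition 4.2.** *Consider the exact BTL model with $np\ge\log n$, $pL\le\sqrt n$ and the profile $\vartheta_a=a/n$.*

*(i) For some property in Example 1.1 and some assignment with $\Delta>\sigma\sqrt{\log n}/6$, every level-$\alpha$ test has power at most $\alpha+o(1)$.*

*(ii) For the property "$i$ is above $j$", every level-$\alpha$ test has power at most $\alpha+0.3$ at each assignment with $0<\Delta\le\sigma/2$.*

*Proof.* Consider the property "$i$ is above every member of $S$". Suppose $0<\theta_i-\theta_j\le b$ for $j\in S$, where $Lb^2\le1$. Raising one such $\theta_j$ to $\theta_i$ gives a null vector. Let $Z_j$ be its likelihood ratio against $\theta$.

If two such changes move the winning probability of a pair from $q$ to $q'$ and $q''$, that pair contributes the factor
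$$1-p+p\Big(1+\frac{(q'-q)(q''-q)}{q(1-q)}\Big)^L$$
to $\mathbb EZ_jZ_{j'}$. Here $|q'-q|\le b/4$ and $q(1-q)\ge1/6$, so $\mathbb EZ_j^2\le e^{b^2/\sigma^2}$. For $j\ne j'$, only the pair $\{j,j'\}$ is moved by both changes, and in opposite directions. Hence $\mathbb EZ_jZ_{j'}\le1$.

The chi-square bound for the uniform mixture over $S$ now limits the power to
$$\alpha+\tfrac12\sqrt{(e^{b^2/\sigma^2}-1)/|S|}.$$
For (i), take $\theta_i=1$ and $b=\sigma\sqrt{\log n}/3$, and let $S$ be the items with scores in $[1-b,1-b/2)$. Then $|S|\ge n^{1/4}$ and $e^{b^2/\sigma^2}=n^{1/9}$. For (ii), take $|S|=1$ and $b=\sigma/2$. ∎

Part (i) shows that the new rate cannot hold at every assignment. In part (ii), the assignments concerned have probability of order $\sigma$, while $\mathbb P(0<\Delta\le\delta)\le2\delta$. So for $\alpha\le1/2$, no test satisfies the inequality in (1.1) with $\delta=o(\sigma)$.

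## 5. Conclusion

For typical assignments of evenly spread scores, every ranking property can be tested at signal strength $\sqrt{\log\log n/(npL)}$ without giving up validity under ties. Two questions remain. One is whether $\sqrt{\log\log n}$ can be removed in the exact BTL model. By Theorem 4.1, a test that removed it could not tolerate fluctuations of the size of the sampling error. The other is which properties have cheap covers that can be checked in polynomial time.

## Appendix A. Proof of Theorem 3.3

### A.1. Type I Error

Fix $\theta\in\mathcal N$. Suppose $\mathcal A$ holds and the procedure reaches step 4. Define
$$a(x)=\max\{1,|\{l:Y_l\le x\}|\},\qquad y_j=V_{a(\theta_j+\mu)}.$$
Each $y_j$ is the same nondecreasing function of $\theta_j$, so $y\in\mathcal N$.

Suppose $|Y_j-\theta_j-\mu|\le mh$ for a positive integer $m$. By step 3, the closed interval between $Y_j$ and $\theta_j+\mu$ contains at most $4\Lambda mk$ of the $Y_l$. The shuffle moves an item by at most $2k$ positions, so
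$$|a(\theta_j+\mu)-\hat\pi(j)|\le(4\Lambda m+2)k .$$
By (3.2), $|y_j-U_j|\le5\Lambda^2mh$. Taking $m=3$ and $m=R$, and using Lemma 3.1(a), we obtain
$$\{j:|Y_j-\theta_j-\mu|>3h\}\in\mathcal S_r(U).$$

This set therefore contains some $G\in\mathcal C_r(U)$. We choose $G$ as a function of $Y$, $\mu$ and the auxiliary randomness. If $G=\emptyset$, the test accepts.

Otherwise, rejection requires more than half of $G$ to lie outside $D$. Each such item has $|Y'_j-\theta_j-\mu|>h$. Lemma 3.1(c) and the conditional Markov inequality give
$$\mathbb P(\text{reject})\le n^{-5}+2\epsilon\le1/\log n .$$

### A.2. Power

The construction of $(Y,Y',\hat\pi)$ treats the items symmetrically. We may therefore generate it by running the experiment on the sorted profile $\vartheta$ and then relabeling by an independent uniform $\pi$.

The event $\mathcal A$ and the sets $\pi(M)$ and $\hat\pi(M)$ depend only on the sorted experiment. Each of $\pi$ and $\hat\pi$ is uniform and independent of that experiment. Put $U^*_j=V_{\pi(j)}$. Then each of $U$ and $U^*$ is uniform on $[0,1]^n$ and independent of the sorted experiment.

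**Step 1. A good event.** Let $\mathcal B$ be the event that every closed interval of length $4Rh$ contains the scores of fewer than $k$ items of $M$. It suffices to check the $n$ intervals that start at a score, and each contains at most $(4\Lambda R+2)k$ scores. By Lemma 3.1(b) and $k\ge\log n$,
$$\mathbb P(\mathcal A\setminus\mathcal B)\le n\big(e(4\Lambda R+2)\epsilon\big)^k\le n^{-5}.$$
Let $\mathcal E=\mathcal A\cap\mathcal B\cap\{V\text{ is regular}\}$, so that $\mathbb P(\mathcal E^c)\le3n^{-5}$.

On $\mathcal E$, a closed interval of length $h$ contains at most $(3\Lambda+2)k$ values $Y_j$ with $j\notin M$, and fewer than $k$ with $j\in M$. So the procedure reaches step 4.

On $\mathcal A$, two items ordered differently by $Y$ and $\theta$ have scores within $2Rh$. If neither is in $M$, their scores are within $2h$. Counting such items, and adding $2k$ for the shuffle, gives
$$|\hat\pi(j)-\pi(j)|\le5\Lambda Rk\ \text{ on }\mathcal A,\qquad|\hat\pi(j)-\pi(j)|\le5\Lambda k\ \text{ on }\mathcal A\cap\mathcal B\text{ if }j\notin M.\tag{A.1}$$
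By (3.2), on $\mathcal E$,
$$|U_j-U^*_j|\le Rr\ \text{ for all }j,\qquad|U_j-U^*_j|\le r\ \text{ for }j\notin M.\tag{A.2}$$

**Step 2. The case $\Delta(U)>4r$.** Fix a set $T$ of positions, and suppose $\mathcal A$ holds and $T\subseteq\hat\pi(M)$. By (A.1), the sorted experiment has distinct misestimated items $a_t$, $t\in T$, such that $|a_t-t|\le5\Lambda Rk$ and $a_t$ ends in position $t$.

There are at most $(11\Lambda Rk)^{|T|}$ candidate tuples. For each, Lemma 3.1(b) bounds by $\epsilon^{|T|}$ the probability that $\mathcal A$ holds and all its items are misestimated. Given the data, the shuffle puts them in the required positions with probability at most $(e/k)^{|T|}$. This is because $(b-i)!/b!\le(e/b)^i$ for a block of size $b$. Hence
$$\mathbb P(\mathcal A,\ T\subseteq\hat\pi(M))\le(11e\Lambda R\epsilon)^{|T|}\le(z/2)^{2|T|}.$$

The vector $U$ determines $\hat\pi$, and $D\subseteq M$. A union bound over the subsets of $G$ of size $\lceil|G|/2\rceil$ gives
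$$\mathbb P(\mathcal A,\ |G\cap D|\ge|G|/2\mid U)\le2^{|G|}(z/2)^{|G|}=z^{|G|}.$$
Summing over $G\in\mathcal C_r(U)$ yields $\mathbb P(\mathcal E,\text{ accept}\mid U)\le w_r(U)$. By Lemma 3.2,
$$\mathbb P(\mathcal E,\text{ accept},\ \Delta(U)>4r)\le\frac{\mathbb P(2r<\Delta(U^*)\le4r)}{\log n}.\tag{A.3}$$

**Step 3. The case $\Delta(U)\le4r$.** By (2.1), some $y\in\mathcal N$ has $\|y-U\|_\infty\le2r$. On $\mathcal E$, (A.2) then gives $M\in\mathcal S_{3r}(U^*)$. So $M$ contains a member of $\mathcal C_{3r}(U^*)$.

Given $U^*$, the probability that this happens together with $\mathcal A$ is at most $w_{3r}(U^*)$, by Lemma 3.1(b) and $\epsilon\le z$. By Lemma 3.2,
$$\mathbb P(\mathcal E,\ \Delta(U)\le4r,\ \Delta(U^*)>12r)\le\frac{\mathbb P(6r<\Delta(U^*)\le12r)}{\log n}.\tag{A.4}$$

**Step 4. Returning to the scores.** Adding (A.3) and (A.4) gives
$$\mathbb P(\mathcal E,\text{ accept},\ \Delta(U^*)>12r)\le\frac{\mathbb P(0<\Delta(U^*)\le12r)}{\log n}.$$
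The vectors $U^*$ and $\theta$ have the same strict order, so $\Delta(U^*)>0$ exactly when $\Delta(\theta)>0$.

Let $\delta=200\Lambda^4h$. If $V$ is regular, then (3.2) shows that a pair with $U^*$-gap at most $12r$ has $\theta$-gap at most $12\Lambda^2r+2\Lambda h\le\delta$. In that case $\Delta(U^*)\le12r$ implies $\Delta(\theta)\le\delta$. Therefore
$$\mathbb P(\text{accept},\ \Delta(\theta)>\delta)\le\frac{\mathbb P(0<\Delta(\theta)\le\delta)}{\log n}+4n^{-5}.$$
Increasing $\delta$ to $C\sigma\sqrt{\log\log n}$ preserves this inequality and proves (1.1). ∎

## Appendix B. Proof of Lemma 3.2

Let $T_q$ denote a random subset of the ground set that contains each element independently with probability $q$. We use Theorem 1.1 of Park and Pham (2024) in the following form.

**Theorem B.1 (Park–Pham).** *There is an absolute constant $C_*$ with the following property. Let $\mathcal S$ be a family of subsets of a finite set, closed under supersets, whose minimal members have size at most $\ell$, where $\ell\ge2$. If $\mathbb P(T_q\in\mathcal S)\le1/2$ and $z\le q/(C_*\log\ell)$, then $\mathcal S$ has a cover $\mathcal C$ with $\sum_{G\in\mathcal C}z^{|G|}\le1/2$.*

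**Lemma B.2.** *Let $\mathcal S\subseteq2^{[n]}$ be closed under supersets, and let $z\le q/(C_*\log n)$. Then $\mathcal S$ has a cover of cost at most $2\,\mathbb P(T_q\in\mathcal S)$.*

*Proof.* Let $\beta=\mathbb P(T_q\in\mathcal S)$. If $\beta=0$, use the empty cover. If $\beta\ge1/2$, use $\{\emptyset\}$.

Otherwise take $b=\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$ disjoint copies of $[n]$. Consider the sets whose intersection with some copy belongs to $\mathcal S$. This family has probability at most $b\beta\le1/2$, and its minimal members have size at most $n$. By Theorem B.1 it has a cover of cost at most $1/2$, which cannot contain $\emptyset$.

The members of this cover that lie inside a given copy cover $\mathcal S$ there. These $b$ subfamilies are disjoint, so one of them costs at most $1/(2b)\le2\beta$. ∎

**Lemma B.3.** *Let $X$ be uniform on $[0,1]^n$. Let $\rho_1,\dots,\rho_n\ge0$ have mean $s$ and be independent of each other and of $X$. Then*
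$$\mathbb P(\exists y\in\mathcal N:\ |y_j-X_j|\le\rho_j\text{ for all }j)\le\mathbb P(\Delta(X)\le2s).$$

*Proof.* Clipping to $[0,1]$ preserves $\mathcal N$, so we may require $y\in[0,1]^n$. Fix $j$ and condition on $(X_l,\rho_l)_{l\ne j}$. Let $A$ be the compact set of values $y_j$ among those $y$ that satisfy the other $n-1$ constraints.

If $A$ is empty, the conditional probability of the event is zero for every radius. Otherwise, given $\rho_j=\rho$, it equals
$$\mathrm{Leb}(A)+\sum_{J\text{ inner}}\min(|J|,2\rho)+\sum_{J\text{ end}}\min(|J|,\rho).$$
Here $J$ ranges over the components of $[0,1]\setminus A$, $|J|$ is its length, and $J$ is an end component if it contains $0$ or $1$.

This expression is concave in $\rho$. By Jensen's inequality, replacing $\rho_j$ by $s$ does not decrease the probability. Do this for each $j$ in turn and apply (2.1). ∎

*Proof of Lemma 3.2.* Let $m=\lceil2\log n\rceil$ and $q=1/(mR)$, so that $z\le q/(C_*\log n)$. Draw $T_q\subseteq[n]$ independently of $X$, and put
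$$F(s)=\mathbb P(\Delta(X)\le2s),\qquad Q=\mathbb P\big(T_q\in\mathcal S_r(X),\ \Delta(X)>4r\big).$$
By Lemma B.2, the expectation in Lemma 3.2 is at most $2Q$.

For $s\in[r,2r]$, apply Lemma B.3 with $\rho_j=s+Rr\mathbf 1\{j\in T_q\}$, which has mean $s+r/m$. The event in that lemma contains both $\{\Delta(X)\le2s\}$ and the event defining $Q$. These two events are disjoint, so
$$Q\le F(s+r/m)-F(s).$$
Sum over $s=r+ir/m$ for $i=0,\dots,m-1$. This gives $mQ\le F(2r)-F(r)$, and $2/m\le1/\log n$ finishes the proof. ∎

## Appendix C. Proof of Lemma 3.1

Write $d=np$. Let $\mathcal F_0$ be generated by all the fluctuations and the data of round 0. Let $\mathcal F_1$ also include the data of round 1.

**Step 1. The initial estimate.** Let $E$ be the edge set of round 0, an Erdős–Rényi graph with parameter $p/3$. With probability $1-e^{-cn}$, we have $|E|\le nd$ and
$$|S|\le n/d+12\,\mathrm{cut}(S)/d\qquad\text{whenever }|S|\le n/2,\tag{C.1}$$
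where $\mathrm{cut}(S)$ counts the edges of $E$ leaving $S$. To see (C.1), note that there are at most $(ed)^s$ sets of size $s\in[n/d,n/2]$. Each has cut below $ds/12$ with probability at most $e^{-ds/48}$.

Let $\zeta=\tilde\theta-\theta^0$. Orient the edges, and define vectors indexed by $E$:
$$(\nabla\zeta)_{jl}=\zeta_j-\zeta_l,\qquad\xi_{jl}=\bar y_{jl}-\psi(\theta^0_j-\theta^0_l).$$
Optimality of $\tilde\theta$ and the bound $\psi'\ge c_0$ on $[-B,B]$ give $\frac{c_0}2\|\nabla\zeta\|_2^2\le\langle\xi,\nabla\zeta\rangle$.

The range of $\nabla$ has dimension at most $n$. Apply Hoeffding's inequality on a $1/2$-net of its unit sphere, of size at most $5^n$. With probability at least $1-e^{-n}$, the projection of $\xi$ onto this range has norm at most $2\sqrt{2n/L}$. Hence
$$\|\nabla\zeta\|_1\le\sqrt{nd}\,\|\nabla\zeta\|_2\le Cnd\sigma .$$

Let $\mu$ be the median of the entries of $\zeta$, so $|\mu|\le B$. Apply (C.1) to $\{l:\zeta_l>\mu+x\}$ and $\{l:\zeta_l<\mu-x\}$, and integrate over $0<x<1/\lambda$. The cuts integrate to at most $\|\nabla\zeta\|_1$, so
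$$\sum_l\min(\lambda|\zeta_l-\mu|,1)\le2n/d+C\lambda n\sigma .$$

Since $\mathbb Ee^{|u_{lf}|/\sigma}\le e^2$, each round has $\sum_l|u_{lf}|\le3n\sigma$ with probability at least $1-e^{-n}$. So, with probability $1-e^{-cn}$,
$$\sum_l\min\big(\lambda|\tilde\theta_l-\theta^f_l-\mu|,1\big)\le2n/d+C\lambda n\sigma\qquad(f=1,2).\tag{C.2}$$

For $f=1,2$, let $\mathcal A_f\in\mathcal F_{f-1}$ be the event that (C.2) holds and every item has at most $3n/4$ edges in the rounds before $f$. Then $\mathcal A_2\subseteq\mathcal A_1$, and Hoeffding's inequality gives $\mathbb P(\mathcal A_2)\ge1-e^{-cn}$.

**Step 2. One coordinate.** Condition on $\mathcal F_{f-1}$ and work on $\mathcal A_f$. Each unused pair belongs to round $f$ independently with probability $p/(3-fp)\in[p/3,p]$. Item $j$ lies in at least $n/5$ unused pairs.

Let $h/2\le v\le\min(1,1/(Lh))$. For an edge $\{j,l\}$ of round $f$, put
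$$Z_l=\lambda[\bar y_{jl}-\psi(\theta^f_j-\theta^f_l+v)].$$
Then $\mathbb EZ_l\le-c_0\lambda v$ and $\mathbb EZ_l^2\le\lambda^2(1/(4L)+v^2/16)$. Since $\lambda=c_0Lh$, it follows that
$$\mathbb E(Z_l+Z_l^2)\le-c_0\lambda v/4 .$$

For all real $a,b$, we have $e^{\chi(a+b)}\le1+a+a^2+3\min(|b|,1)$. In $g_{jf}(\theta^f_j+\mu+v)$, the argument of $\chi$ differs from $Z_l$ by at most $\lambda|\tilde\theta_l-\theta_l^f-\mu|$. Independence and (C.2) therefore give
$$\mathbb E\exp g_{jf}(\theta^f_j+\mu+v)\le\exp\big(-c\,hv/\sigma^2+C+Ch/\sigma\big).$$
Because $\chi$ is odd, the same bound holds for $\mathbb E\exp(-g_{jf}(\theta_j^f+\mu-v))$.

Now $h/\sigma\to\infty$, the function $g_{jf}$ is nonincreasing, and $\theta_j^f+\mu\in[-B,2B]$. Markov's inequality yields
$$\mathbb P\big(|Y^f_j-\theta^f_j-\mu|>v\mid\mathcal F_{f-1}\big)\le2e^{-c_1hv/\sigma^2}\quad\text{on }\mathcal A_f,\tag{C.3}$$
where $c_1>0$ depends only on $\kappa$.

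**Step 3. Parts (b) and (c).** We prove both with $\mathcal A_2$ in place of $\mathcal A$. Let $\eta=(\epsilon/4)^2$, and define
$$E_{jf}=\{|Y_j^f-\theta_j^f-\mu|>h/2\},\qquad H_{jf}=\{|u_{jf}|>h/2\}.$$
Choose $C_1$ so large that $\mathbb P(H_{jf})\le\eta$ and the bound (C.3) at $v=h/2$ is at most $\eta$.

We use Finner's (1992) inequality in this form: if events are determined by independent random variables, and each variable enters at most two events, then the probability of their intersection is at most the product of the square roots of their probabilities. Given $\mathcal F_{f-1}$, the data of a pair affect only its two items. So on $\mathcal A_f$,
$$\mathbb P\Big(\bigcap_{j\in S}E_{jf}\ \Big|\ \mathcal F_{f-1}\Big)\le\eta^{|S|/2}.$$

Every $j\in M$ satisfies one of $E_{j1},E_{j2},H_{j1},H_{j2}$. Sum over the $4^{|S|}$ ways of choosing one for each $j\in S$, conditioning first on $\mathcal F_1$ and then on $\mathcal F_0$. This gives
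$$\mathbb P(\mathcal A_2,\ S\subseteq M)\le(4\sqrt\eta)^{|S|}=\epsilon^{|S|}.$$

The pair $(Y,\mu)$ is $\mathcal F_1$-measurable and independent of $u_{j2}$. So the conditional probability in (c) is at most $2\eta\le\epsilon$.

**Step 4. Part (a).** Let $\mathcal A$ be the intersection of $\mathcal A_2$ with the event in (a). It remains to bound $\mathbb P(\mathcal A^c)$.

If $npL\le\log^3n$, then $Rh\ge\sqrt{\log n}\ge3B$, and the event in (a) always holds.

Otherwise, (3.1) forces $np\ge C_0\log n$. Take $C_0\ge7/c_1$ and $v=7\sigma^2\log n/(c_1h)$. Then $h/2\le v\le\min(1,1/(Lh),Rh/2)$. By (C.3), the tail bound for $u_{j1}$, and a union bound,
$$\mathbb P(\mathcal A_2\setminus\mathcal A)\le n\big(2n^{-7}+e^{-R^2/4}\big).$$
In both cases $\mathbb P(\mathcal A^c)\le n^{-5}$. ∎
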